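\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond the Union Bound: Minimax Rates for Sinkhorn Outlier Thresholding via Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding the Sinkhorn outlier energy means deciding whether the kernel support of a candidate is below a level $\kappa$. The support is estimated from $n$ i.i.d.\ points at a temperature $\varepsilon$. For $N$ candidates with energy margin $\gamma\varepsilon$, $\gamma\le1$, the guarantee of Sun and Liu asks for order $\kappa^{-2}\gamma^{-2}\log N$ points or more. We determine how far this can be improved when the Gibbs kernel of the ground cost is positive definite at temperature $p\varepsilon$. For small $\kappa$ and fixed confidence, in the worst case over such costs and over pools of any size, the minimax sample complexity has order $\kappa^{-1}\gamma^{-2}\log(1/\kappa)$ if $p\ge2$, order $\kappa^{-2/p}\gamma^{-2}$ if $1\le p<2$, and order $(\kappa\gamma)^{-2/p}$ if $p<1$. For $p\ge1$ we also find the order for every pool size and every failure probability up to $1/4$. Constants depend only on $p$, and no logarithmic factor is lost. The lower bounds apply to every decision rule, and all are realized by a multiple of the Bhattacharyya distance in high dimension. The plug-in rule attains them in every dimension. Its analysis rests on a relative-error inequality for empirical $p$-th moments in Hilbert space, proved by running a PAC-Bayes bound along the heat flow.
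\end{abstract}

\section{Introduction}
Synthetic outliers are useful only if they fall where the data give little support. Sinkhorn Boundary Outlier Generation (SBOG), introduced by Sun and Liu \cite{SL}, enforces this with a threshold on the Sinkhorn Outlier Energy (SOE), a soft minimum of the ground cost over a bank of reference points. The bank is a random sample, so one needs to know how large it must be for the accept and reject decisions to be right.

Theorem~3.4 of \cite{SL} gives a sufficient size for any cost. It is quadratic in the inverse of the smallest support in the candidate pool and logarithmic in the size of the pool. A second bound, in Appendix~D of \cite{SL}, covers the whole latent space at a price proportional to its dimension. Neither comes with a lower bound. The standard alternative is to embed the bank in a reproducing kernel Hilbert space (RKHS) \cite{SGSS}. If the Gibbs kernel is positive definite, this removes the pool size and the dimension, but the quadratic dependence remains. That dependence is expensive, since the support is exponentially small in the ratio of threshold to temperature.

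We show that what can be gained depends on the Gibbs kernel at \emph{other} temperatures. Positive definiteness at the working temperature $\varepsilon$ does not remove the square. Positive definiteness at any temperature of at least $2\varepsilon$ does, even if the kernel actually used is not positive definite. Write $\kappa$ for the support level of the threshold and $\gamma\varepsilon$ for the energy margin, with $\kappa\le10^{-4}$ and $\gamma\le1$. In the worst case over pools, and over costs whose kernel is positive definite at temperature $p\varepsilon$, success with probability $3/4$ has sample complexity
\begin{equation}\label{eq:phases}
n^\star\asymp_p
\begin{cases}
\kappa^{-1}\gamma^{-2}\log(1/\kappa), & p\ge2,\\
\kappa^{-2/p}\gamma^{-2}, & 1\le p<2,\\
(\kappa\gamma)^{-2/p}, & 0<p<1.
\end{cases}
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove lower bounds that give \eqref{eq:phases} and, for $p\ge1$, the order for every pool size and confidence level (Theorems~\ref{thm:main} and~\ref{thm:cold}). They hold under the margin assumption of \cite{SL} and are attained by the plug-in rule of SBOG.
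\item For the cosine cost used in \cite{SL}, we show that order $\kappa^{-1}\gamma^{-2}\log\min\{N,1/\kappa\}$ points suffice for $N$ candidates. This is optimal when the dimension is at least $\min\{N,1/\kappa\}$ and the threshold lies in $[4\varepsilon,1-3\varepsilon]$ (Theorem~\ref{thm:cos}).
\item We prove a relative-error inequality for $p$-th moments of bounded Hilbert-valued vectors (Theorem~\ref{thm:moment}). Related inequalities reach the same polynomial orders with additional logarithms \cite{GR,SST,WY}. As a by-product, for $p>2$, Lewis sampling embeds an $m$-dimensional subspace of $L_p$ with distortion $1+\eta$ using $O_p(m^{p/2}\eta^{-2}\log(em))$ samples (Corollary~\ref{cor:lewis}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work, and Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Preliminaries}
\subsection{Thresholding the Sinkhorn Outlier Energy}
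Let $\mathcal Z$ be a measurable space, $d:\mathcal Z\times\mathcal Z\to\R_+$ a measurable cost and $\varepsilon>0$. As in \cite{SL}, the support and the energy of a point $v$ under a reference law $\nu$ are
\[
K(v)=\int e^{-d(v,u)/\varepsilon}\,d\nu(u),\qquad E(v)=-\varepsilon\log K(v).
\]
The same quantities for the empirical law of an i.i.d.\ bank $z_1,\dots,z_n\sim\nu$ are $\widehat K$ and $\widehat E$. Throughout, $\tau>0$ is the threshold, $\Delta\in(0,\varepsilon]$ the margin and $\delta\in(0,1/4]$ the failure probability. The candidate pool $\mathcal V\subseteq\mathcal Z$ has at most $N\in\{2,3,\dots,\infty\}$ points, and $N=\infty$ allows $\mathcal V=\mathcal Z$. We set
\[
\kappa=e^{-\tau/\varepsilon},\qquad \gamma=\Delta/\varepsilon,\qquad \ell=\log(eN).
\]

\begin{definition}[Sample complexity]
A rule is a possibly randomized map from the bank to a labelling of $\mathcal V$. It is \emph{correct} if it labels every $v$ with $E(v)\ge\tau+\Delta$ an outlier and every $v$ with $E(v)\le\tau-\Delta$ an inlier. We write $n^\star(d,\mathcal V)$ for the least $n$ at which some rule is correct with probability at least $1-\delta$ under every $\nu$. The \emph{plug-in rule} labels $v$ an outlier when $\widehat E(v)\ge\tau$.
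\end{definition}

If every candidate has margin $\Delta$, Theorem~3.4 of \cite{SL} shows that the plug-in rule succeeds once
\begin{equation}\label{eq:SL}
n\ge 8\,\underline K^{-2}\gamma^{-2}\log(2N/\delta),\qquad \underline K=\min_{v\in\mathcal V}K(v).
\end{equation}
Note that $\underline K\le\kappa$ whenever the pool contains an outlier.

\subsection{Positive Definiteness at Another Temperature}
\begin{definition}[$p$-definite cost]
Let $p>0$. The cost $d$ is \emph{$p$-definite} if there is a measurable map $\psi$ from $\mathcal Z$ to the unit sphere of a separable Hilbert space with $e^{-d(v,u)/(p\varepsilon)}=\ip{\psi(v)}{\psi(u)}$ for all $u,v$.
\end{definition}
The working kernel is then $\ip{\psi(v)}{\psi(u)}^p$. For non-integer $p$ it need not be positive definite \cite{FH}.

A cost has \emph{negative type} if $d(v,u)=\|\Phi(v)-\Phi(u)\|^2$ for a measurable map $\Phi$ into a separable Hilbert space. Such a cost is $p$-definite for every $p$ \cite{Sch}. Examples are the cosine cost $1-\ip vu$ on the sphere and the Euclidean, squared Euclidean and $\ell_1$ costs.

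The extremal example will be the \emph{log-cosine cost}
\[
d_p(v,u)=-p\varepsilon\log\ip vu
\]
on the unit vectors of $\R^m$ with positive coordinates. It is $p$-definite, with $\psi$ the identity.

\section{Minimax Rates for SOE Thresholding}
\subsection{Matching Lower and Upper Bounds}
The factor that replaces $\log N$ is
\begin{equation}\label{eq:Psi}
\Psi_p=\Psi_p(\kappa,N)=\sup_{\kappa\le a\le1}\;a\cdot\min\Big\{\ell,\;a^{-2/p}\log\frac{ea}{\kappa}\Big\}.
\end{equation}
Here $a$ stands for the typical weight that a nearby reference point gives to a candidate. Estimating one support made of such weights takes $a/(\kappa\gamma^2)$ samples. The minimum is the logarithm of the number of essentially different candidates of this kind.

\begin{lemma}[Value of $\Psi_p$]\label{lem:Psi}
If $p\ge2$, then $\Psi_p=\min\{\ell,\log(e/\kappa)\}$. If $0<p<2$, then
\[
\Psi_p\asymp_p
\begin{cases}
\ell, & \ell\le\log(e/\kappa),\\[2pt]
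\ell^{1-p/2}\,\Big(\log\dfrac{e}{\kappa\ell^{p/2}}\Big)^{p/2}, & \log(e/\kappa)\le\ell\le\kappa^{-2/p},\\[6pt]
\kappa^{1-2/p}, & \ell\ge\kappa^{-2/p}.
\end{cases}
\]
\end{lemma}

\begin{theorem}[Minimax sample complexity]\label{thm:main}
Let $p\ge1$ and $n_p=\kappa^{-1}\gamma^{-2}\{\Psi_p+\log(1/\delta)\}$. There are constants $c_p,C_p>0$, depending only on $p$, with the following properties.
\begin{enumerate}
\item[(a)] If $\kappa\le10^{-4}$, then for some dimension $m$ there is a finite pool of at most $N$ points with $n^\star(d_p,\mathcal V)\ge c_pn_p$. This remains true under the promise that every candidate has margin at least $\Delta$ and support at least $\kappa/8$.
\item[(b)] For every $p$-definite cost, every pool of at most $N$ points and every $\nu$, the plug-in rule is correct with probability at least $1-\delta$ once $n\ge C_pn_p$.
\item[(c)] Let $N<\infty$ and replace $\Psi_p$ by $\ell$. Then (a) holds for some cost and (b) holds for every cost, with absolute constants.
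\end{enumerate}
\end{theorem}

\textbf{Relation to the bound of Sun and Liu.} In the hard instances $\underline K\asymp\kappa$, so the theorem can be compared directly with \eqref{eq:SL}. By (c), no cost needs the product $\kappa^{-2}\log N$, although some costs need $\kappa^{-1}\log N$ for every $N$. By (a) with $p=1$, the exponent two in \eqref{eq:SL} cannot be lowered in a bound that is free of the pool size and assumes only a positive definite kernel. In particular, the RKHS bound is optimal in that class. For $1\le p<2$ and intermediate pool sizes, the dependence on the pool is the fractional power $(\log N)^{1-p/2}$, times the explicit logarithm in Lemma~\ref{lem:Psi}.

When the kernel is only known to be positive definite at a lower temperature, the exponent of the margin changes as well.

\begin{theorem}[The range $p<1$]\label{thm:cold}
Let $0<p<1$ and $N=\infty$. Then parts (a) and (b) of Theorem~\ref{thm:main} hold with
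\[
n_p=(\kappa\gamma)^{-2/p}+\kappa^{-1}\gamma^{-2}\log(1/\delta).
\]
\end{theorem}

Lemma~\ref{lem:Psi} and these two theorems give \eqref{eq:phases}. The cosine cost belongs to the best regime, and its complexity is no smaller than that regime's worst case.

\begin{theorem}[Cosine cost]\label{thm:cos}
For a cost of negative type, the plug-in rule is correct with probability at least $1-\delta$ once
\[
n\ge\frac{19}{\kappa\gamma^2}\log\frac{16\min\{N,1/\kappa\}}{\delta}.
\]
Conversely, take the cosine cost on the unit sphere of $\R^m$, $m\ge3$, and let $4\varepsilon\le\tau\le1-3\varepsilon$. Then some pool of at most $N$ points has
\[
n^\star(d,\mathcal V)\ge\frac{1}{6400\,\kappa\gamma^2}\log\frac{\min\{N,m,1/\kappa\}}{\delta},
\]
even under the promise in Theorem~\ref{thm:main}(a).
\end{theorem}

\subsection{A Relative-Error Inequality for Moments}
The upper bounds for $p$-definite costs follow from one inequality, in which inner products may have either sign.

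\begin{theorem}[Relative error of empirical moments]\label{thm:moment}
Let $X,X_1,\dots,X_n$ be i.i.d.\ in the unit ball of a separable Hilbert space, and let $W$ be a subset of that ball with at most $N$ points. Let $p>0$ and $\kappa,\eta\in(0,1]$. Put $K(w)=\E|\ip wX|^p$ and $\widehat K(w)=\frac1n\sum_i|\ip w{X_i}|^p$. Suppose that
\[
n\ge C_p\,\frac{\Psi_p(\kappa,N)+\log(1/\delta)}{\kappa\eta^2},
\]
and, if $p<1$, also that $n\ge C_p(\kappa\eta)^{-2/p}$. Then with probability at least $1-\delta$,
\begin{equation}\label{eq:rel}
|\widehat K(w)-K(w)|\le\eta\,\{K(w)+\kappa\}\qquad\text{for all }w\in W.
\end{equation}
For $p=2$, it suffices that $n\ge3\kappa^{-1}\eta^{-2}\log(16\min\{N,1/\kappa\}/\delta)$.
\end{theorem}

The case $p=2$ is a direct application of the matrix Bernstein inequality. For $p\ne2$ we cut $|u|^p$ into dyadic pieces. A PAC-Bayes bound controls the Gaussian smoothing of each piece at variance $s$, with a complexity term of order $1/s$. The heat equation expresses the smoothing error as an integral over $s$ of smoothed second derivatives, which we bound in the same way. The resulting deviations are of order $s^{-1/2}$, which is integrable at zero. This is why no chaining logarithm appears.

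The inequality also sharpens the uniform error $\sup_v|\widehat E(v)-E(v)|$ that enters Theorem~3.5 of \cite{SL}. For a support floor $K_0$ in dimension $m$, it is bounded there by a quantity of order $\varepsilon K_0^{-1}\sqrt{m\log n/n}$.

\begin{corollary}[Uniform energy error]\label{cor:en}
Let $d$ have negative type and let $K\ge K_0>0$ on $\mathcal Z$. If $\eta:=\sqrt{3\log(16/(K_0\delta))/(nK_0)}\le1/4$, then $\sup_v|\widehat E(v)-E(v)|\le3\varepsilon\eta$ with probability at least $1-\delta$.
\end{corollary}

\section{Examples}
\subsection{Histograms and Covariance Matrices}
Let $d(\mu,\mu')=-\log\sum_i\sqrt{\mu_i\mu_i'}$ be the Bhattacharyya distance between positive probability vectors. After taking square roots of the coordinates, this is the log-cosine cost with $p=1/\varepsilon$. One fixed cost therefore passes through all three regimes as the temperature rises. For $\kappa\le10^{-4}$ and $\delta=1/4$, in the worst case over alphabets and pools,
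\[
n^\star\asymp_\varepsilon
\begin{cases}
\gamma^{-2}\,\tau\,e^{\tau/\varepsilon}, & \varepsilon\le1/2,\\
\gamma^{-2}\,e^{2\tau}, & 1/2<\varepsilon\le1,\\
\gamma^{-2\varepsilon}\,e^{2\tau}, & \varepsilon>1.
\end{cases}
\]
The bound \eqref{eq:SL} has an exponential rate of at least $2/\varepsilon$ in $\tau$, which keeps improving with more smoothing. The true rate is $\max\{1/\varepsilon,2\}$, so it stops improving at $\varepsilon=1/2$.

For covariance matrices, the Stein divergence $\log\det\frac{A+B}2-\frac12\log\det(AB)$ is twice the Bhattacharyya distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$. It is thus $(2/\varepsilon)$-definite. In high dimension its Gibbs kernel is not positive definite unless $2/\varepsilon$ is an integer \cite{Sra}. Theorem~\ref{thm:main}(b) nevertheless gives a dimension-free bound of order $\kappa^{-1}\gamma^{-2}\log(e/(\kappa\delta))$ at every fixed $\varepsilon\le1$.

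\subsection{Lewis Sampling}
\begin{corollary}\label{cor:lewis}
Let $p>2$, $\eta\in(0,1]$, and let $X$ be a random unit vector in $\R^m$ with $\E XX^\top=I/m$. If $n\ge C_pm^{p/2}\eta^{-2}\log(em/\delta)$, then with probability at least $1-\delta$ we have $|\widehat K(w)-K(w)|\le\eta K(w)$ for all $w\in\R^m$.
\end{corollary}
\begin{proof}
For unit $w$, Jensen's inequality gives $K(w)\ge m^{-p/2}$. Apply Theorem~\ref{thm:moment} with $\kappa=m^{-p/2}$, $N=\infty$ and accuracy $\eta/2$, and use homogeneity.
\end{proof}
By Lewis's change of density \cite{Lew}, every $m$-dimensional subspace of $L_p$ is isometric to the space of variables $\ip wX$ for such an $X$. The classical sampling bounds have either one logarithm and a higher power of $1/\eta$ \cite{BLM}, or $\eta^{-2}$ and a higher power of the logarithm \cite{GR,LT}.

\section{Conclusion}
We determined the worst-case sample complexity of SOE thresholding over $p$-definite costs, up to constants depending on $p$. Positive definiteness at twice the working temperature is the point at which the dependence on the inverse support becomes nearly linear. Apart from constants, the plug-in rule cannot be improved on these classes.

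The results have limits. They assume an i.i.d.\ bank and $\Delta\le\varepsilon$, and the lower bounds need small $\kappa$ and high dimension. For $p<1$ we treated only unrestricted pools. Our upper constant grows as $p$ approaches $2$, although it is absolute at $p=2$, so the window around the transition is open. Finally, the lower bounds concern thresholding decisions and do not bound the total variation error of the full SBOG sampler.

\appendix
\section{Related works}\label{app:related}
\paragraph{Kernel support and Sinkhorn potentials}
Mean embeddings \cite{SGSS} and kernel density coresets \cite{PT} control the additive error of $\widehat K$. The former give the upper bound $\kappa^{-2}\gamma^{-2}$ for positive definite kernels, which we do not claim as new. Relative-error bounds of the form \eqref{eq:rel} are classical for classes of finite pseudo-dimension \cite{LLS}, but that parameter grows with the latent dimension. Our argument at $p=2$ combines two known ideas: a squared kernel is the quadratic form of a covariance operator \cite{Bach2}, and regularized covariances concentrate in relative error \cite{Bach1}. Uniform rates for the potentials of two-marginal entropic transport, a different problem, are studied in \cite{Bel}.

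\paragraph{Empirical $p$-th moments}
Dyadic decompositions of $|u|^p$ go back at least to \cite{BLM}. For $p\ge2$, the results of Gu\'edon and Rudelson \cite{GR}, and the bounds for smooth losses in \cite{SST}, yield the order $\kappa^{-1}\eta^{-2}$ up to logarithmic factors that exceed ours. For $1\le p<2$, the exponent $2/p$ appears in the sensitivity sampling bounds of Woodruff and Yasuda \cite{WY}, which are tight up to logarithms. These are the closest earlier results. We add the exact logarithms, the dependence on the pool size, the range $p<1$, and lower bounds for arbitrary rules with a nonnegative kernel and a margin on every candidate.

\paragraph{PAC-Bayes and margins}
Gaussian posteriors were used for margin bounds in \cite{LST} and for dimension-free moment estimates in \cite{CG}. A complexity of the same shape as the second term of the minimum in \eqref{eq:Psi} occurs in the tight margin bounds of \cite{LS}. Those bounds compare errors at two different margins, whereas \eqref{eq:rel} compares two averages of the same function. The heat-flow step closes this gap. Our lower bounds use the standard packing and testing method \cite{Tsy}.

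\section{Proofs of the Upper Bounds}\label{app:upper}
In this appendix $C$ denotes a constant depending only on $p$, which may change from line to line. We write $P$ for expectation over $X$, $P_n$ for the empirical mean, and $D=P_n-P$. For a function $h$ on $\R$, put $h_w(x)=h(\ip wx)$ and $T_sh(u)=\E h(u+\sqrt s\,G)$, where $G$ is standard normal.

\begin{proof}[Proof of Lemma~\ref{lem:Psi}]
For $p\ge2$, both $a\ell$ and $a^{1-2/p}\log(ea/\kappa)$ increase with $a$, so the supremum is at $a=1$. Now let $p<2$. If $\ell\le\log(e/\kappa)$, the choice $a=1$ attains the trivial upper bound $\ell$. If $\ell\ge\kappa^{-2/p}$, the choice $a=\kappa$ gives $\kappa^{1-2/p}$. This is the right order because $y^{1-2/p}\log(ey)$ is bounded for $y\ge1$.

In the remaining case put $\Lambda=\log(e/(\kappa\ell^{p/2}))\in[1,\ell]$ and $a=y(\Lambda/\ell)^{p/2}$. The expression in \eqref{eq:Psi} becomes
\[
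\ell^{1-p/2}\Lambda^{p/2}\min\Big\{y,\;y^{1-2/p}\Big(1+\frac{\frac p2\log\Lambda+\log y}{\Lambda}\Big)\Big\}.
\]
The value $y=1$ is admissible and makes the minimum equal to $1$. The minimum is at most $1$ for $y\le1$, and at most $y^{1-2/p}(2+\log y)\le C$ for $y\ge1$.
\end{proof}

\subsection{Exponential inequalities}
For $B>0$, write $Y\preceq(A,B)$ if $\E e^{(Y-A)/B}\le1$. This implies $\Pr\{Y>A+B\log(1/\delta)\}\le\delta$. The relation is preserved if $Y$ decreases or if $A$ or $B$ increases. By Jensen's inequality it is additive, whatever the dependence between the variables. That is, if $Y_s\preceq(A_s,B_s)$, then $\int Y_s\,ds\preceq(\int A_s\,ds,\int B_s\,ds)$, and likewise for sums.

\begin{lemma}\label{lem:pac}
Let $\lambda\in(0,1]$ and $\zeta\in\{\pm1\}$.
\begin{enumerate}
\item[(i)] For a family of at most $N<\infty$ functions with $|f|\le1$,
\[
\max_f\{\zeta Df-\lambda Pf^2\}\preceq\Big(\frac{\log N}{\lambda n},\frac1{\lambda n}\Big).
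\]
\item[(ii)] Let $X$ be a unit vector in $\R^m$, let $W$ be a countable subset of the unit ball, and let $|h|\le1$ and $s>0$. Then
\[
\sup_{w\in W}\{\zeta D(T_sh)_w-\lambda P(T_s(h^2))_w\}\preceq\Big(\frac1{2s\lambda n},\frac1{\lambda n}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $U(f)=\lambda n(\zeta Df-\lambda Pf^2)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{U(f)}\le1$. Summing over $f$ proves (i). For (ii), the Donsker--Varadhan inequality gives, for every $w$,
\[
\E_{\theta\sim\mathcal N(w,sI)}U(h_\theta)\le\frac{\|w\|^2}{2s}+\log\E_{\theta\sim\mathcal N(0,sI)}e^{U(h_\theta)}.
\]
The last term does not depend on $w$, and its exponential has mean at most one over the sample. For a unit vector $x$, the variable $\ip\theta x$ on the left has law $\mathcal N(\ip wx,s)$. Hence the left side is $\lambda n$ times the expression in braces.
\end{proof}

For functions with values in $[0,1]$ we have $Pf^2\le Pf$. Part (i), with $\lambda=\eta$ and both signs, therefore shows for any kernel with values in $[0,1]$ that
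\begin{equation}\label{eq:finite}
n\ge\kappa^{-1}\eta^{-2}\log(2N/\delta)\quad\Longrightarrow\quad\text{\eqref{eq:rel} holds with probability at least }1-\delta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:moment}}
\emph{Reductions.} By continuity in $w$, we may take $W$ countable. Project $X$ and $W$ onto the first $m$ vectors of an orthonormal basis. A strict violation of \eqref{eq:rel} at some $w$ persists for all large $m$. By Fatou's lemma it is thus enough to prove the theorem in finite dimension. Appending the coordinate $\sqrt{1-\|X\|^2}$ to $X$, and $0$ to each $w$, we may also assume $\|X\|=1$.

\medskip\noindent\emph{The case $p=2$.} In view of \eqref{eq:finite}, we need only the bound with $1/\kappa$ in the logarithm. We use \cite[Theorem~7.7.1]{Tro}. It states that if $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le L$ and $\sum_i\E Z_i^2\le V$ in the semidefinite order, then for $x\ge\|V\|^{1/2}+L/3$,
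\[
\Pr\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big\}\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Lx/3}\Big).
\]
Let $\Sigma=\E XX^\top$, $Y_i=(\Sigma+\kappa I)^{-1/2}X_i$ and $S=\E Y_iY_i^\top$. Then $\|Y_i\|^2\le1/\kappa$, $\|S\|\le1$ and $\operatorname{tr}S\le1/\kappa$. The matrices $Z_i=Y_iY_i^\top-S$ satisfy $\|Z_i\|\le1/\kappa$ and $\E Z_i^2\le S/\kappa$. With $e$ a top unit eigenvector of $S$, take
\[
V=(n/\kappa)\{S+(1-\|S\|)ee^\top\},
\]
so that $\|V\|=n/\kappa$ and $\operatorname{tr}V/\|V\|\le2/\kappa$. The value $x=n\eta$ is admissible because $n\kappa\eta^2\ge4$. Using both signs, we get $\|\frac1n\sum_iZ_i\|\le\eta$ except with probability $(16/\kappa)e^{-n\kappa\eta^2/3}\le\delta$. On this event,
\[
|\widehat K(w)-K(w)|\le\eta\,w^\top(\Sigma+\kappa I)w\le\eta\{K(w)+\kappa\}.
\]

\medskip\noindent\emph{Dyadic decomposition.} From now on $p\ne2$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $t_j=2^j\kappa^{1/p}$ and $a_j=t_j^p=2^{jp}\kappa$. Let $J$ be the first index with $t_J\ge1$. On $[-1,1]$ we have $|u|^p=\sum_{j=0}^JF^j(u)$, where
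\[
F^0(u)=|u|^p\chi(u/t_0),\qquad F^j(u)=|u|^p\{\chi(u/t_j)-\chi(u/t_{j-1})\}\quad(j\ge1).
\]
For $j\ge1$, the function $F^j$ is smooth and supported in $t_j/2\le|u|\le2t_j$. It satisfies $|F^j|\le Ca_j$ and $|(F^j)''|\le Ca_j/t_j^2$. Define
\[
\mu_j(w)=\Pr\{|\ip wX|\ge t_j/4\}+4^{-jp}.
\]
Since $\sum_ja_j\mathbf 1\{t_j\le4|u|\}\le C|u|^p$ and $\sum_ja_j4^{-jp}\le C\kappa$,
\begin{equation}\label{eq:mass}
\sum_{j=1}^Ja_j\mu_j(w)\le C\{K(w)+\kappa\}.
\end{equation}

\medskip\noindent\emph{One piece.} We claim that for $1\le j\le J$, $\lambda\in(0,1]$ and $\zeta\in\{\pm1\}$,
\begin{equation}\label{eq:piece}
Y_j:=\sup_{w\in W}\{\zeta DF^j_w-C\lambda a_j\mu_j(w)\}\preceq\Big(\frac{Ca_j\min\{\ell,j/t_j^2\}}{\lambda n},\;\frac{Ca_j}{\lambda n}\Big).
\end{equation}
Drop the index $j$ from $F,t,a,\mu$. If $\ell\le j/t^2$, the claim is Lemma~\ref{lem:pac}(i) applied to $F/(Ca)$.

Otherwise put $\sigma^2=t^2/(48(p+1)j)$. Then $\Pr\{\sigma|G|\ge t/4\}\le e^{-t^2/(32\sigma^2)}\le4^{-jp}$. Consequently, if $|h|\le1$ and $h$ vanishes on $(-t/2,t/2)$, then
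\begin{equation}\label{eq:var}
P(T_s(h^2))_w\le\mu(w)\qquad\text{for all }s\le\sigma^2.
\end{equation}
The heat equation gives
\[
F=T_{\sigma^2}F-\frac12\int_0^{\sigma^2}T_sF''\,ds .
\]
We bound three parts of the right side separately and add the results.

For $T_{\sigma^2}F$, apply Lemma~\ref{lem:pac}(ii) and \eqref{eq:var} to $h=F/(Ca)$. This gives a bound of the form \eqref{eq:piece}, because $\sigma^{-2}\le Cj/t^2$.

Next let $s_0=\lambda^2t^24^{-jp}$. The part of the integral with $s\le s_0$ is at most $C(a/t^2)s_0\le C\lambda a\mu(w)$ in absolute value. Its contribution is absorbed by the term subtracted in \eqref{eq:piece}.

For $s_0<s\le\sigma^2$, apply Lemma~\ref{lem:pac}(ii) and \eqref{eq:var} to $h=-t^2F''/(Ca)$, with $\lambda$ replaced by
\[
\lambda_s=\min\{1,\lambda t/\sqrt s\}.
\]
Multiply by $Ca/(2t^2)$ and integrate over $s$. Since $\sigma\le t$, the integrals over $(s_0,\sigma^2]$ satisfy
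\begin{gather*}
\int\lambda_s\,ds\le2\lambda t^2,\qquad \int\frac{ds}{\lambda_s}\le\frac{t^2}\lambda,\\
\int\frac{ds}{s\lambda_s}\le\int_{s_0}^{\lambda^2t^2}\frac{ds}s+\int_0^{t^2}\frac{ds}{\lambda t\sqrt s}=jp\log4+\frac2\lambda\le\frac{Cj}\lambda .
\end{gather*}
These give, in order, a subtracted term of at most $C\lambda a\mu(w)$, a second parameter of at most $Ca/(\lambda n)$, and a first parameter of at most $Caj/(t^2\lambda n)$. This proves \eqref{eq:piece}.

\medskip\noindent\emph{Summing the pieces.} Let $b_j=a_j\min\{\ell,j/t_j^2\}$. Each $b_j$ is at most $C\Psi_p$. To see this, take $a=\min\{a_j,1\}$ in \eqref{eq:Psi}, and use $a_j\le2^pa$ and $j\le C\log(ea/\kappa)$. We claim that also $\sum_{j=1}^Jb_j\le C\Psi_p$.

If $p>2$, the sum is at most $\ell\sum_ja_j\le C\ell$. It is also at most $J\sum_jt_j^{p-2}\le C\log(e/\kappa)$, and Lemma~\ref{lem:Psi} gives the claim.

If $p<2$, note that $j/t_j^2$ decreases in $j$. The terms with $j/t_j^2>\ell$ come first and grow geometrically, so their sum is at most $C$ times the last of them. The other terms equal $jt_j^{p-2}$. Their sum is at most $\sum_{i\ge0}(1+i)2^{i(p-2)}\le C$ times the first of them. The claim follows.

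Additivity now gives $\sum_jY_j\preceq(C\Psi_p/(\lambda n),C/(\lambda n))$. Take $\lambda=\eta/C'$ with $C'$ large enough, and use \eqref{eq:mass} and both signs. With probability at least $1-2\delta/3$, for all $w\in W$,
\begin{equation}\label{eq:top}
\Big|\sum_{j=1}^JDF^j_w\Big|\le\frac\eta4\{K(w)+\kappa\}+\frac{C\{\Psi_p+\log(3/\delta)\}}{\eta n}\le\frac\eta4\{K(w)+\kappa\}+\frac{\eta\kappa}4 .
\end{equation}

\medskip\noindent\emph{The lowest piece.} Let $Y_0=\sup_w|DF^0_w|$. We have $0\le F^0\le2^p\kappa$. By the bounded differences inequality, $Y_0\le\E Y_0+\eta\kappa/4$ with probability at least $1-\delta/3$. In view of \eqref{eq:top}, it remains to show $\E Y_0\le\eta\kappa/4$.

If $h$ is $L$-Lipschitz with $h(0)=0$, symmetrization and the contraction principle \cite[Theorem~4.12]{LT} give
\begin{equation}\label{eq:contr}
\E\sup_w|Dh_w|\le4L/\sqrt n.
\end{equation}
For $p\ge1$, the function $F^0$ is $(C\kappa/t_0)$-Lipschitz. Combining \eqref{eq:contr} with Hoeffding's maximal inequality for finite classes gives
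\[
\E Y_0\le C\kappa\sqrt{\min\{\ell,t_0^{-2}\}/n}.
\]
The choice $a=\kappa$ in \eqref{eq:Psi} shows that $\min\{\ell,t_0^{-2}\}\le\Psi_p/\kappa$, so $\E Y_0\le\eta\kappa/4$.

For $p<1$, define $t'$ by $(t')^p=\eta\kappa/32$ and put $h(u)=F^0(u)\{1-\chi(u/t')\}$. Then $|F^0-h|\le\eta\kappa/16$, and $h$ is $C(t')^{p-1}$-Lipschitz. By \eqref{eq:contr},
\[
\E Y_0\le\frac{\eta\kappa}8+\frac{C\eta\kappa}{t'\sqrt n}.
\]
This is at most $\eta\kappa/4$ when $n\ge C_p(\kappa\eta)^{-2/p}$.\qed

\subsection{From moments to decisions}
Suppose that \eqref{eq:rel} holds on the pool with $\eta=2\gamma/5$. Since $\gamma\le1$, we have $\eta<\tanh(\gamma/2)$, that is, $1+\eta<(1-\eta)e^\gamma$. Therefore
\begin{align*}
K(v)\ge\kappa e^{\gamma}&\ \Longrightarrow\ \widehat K(v)\ge(1-\eta)\kappa e^\gamma-\eta\kappa>\kappa,\\
K(v)\le\kappa e^{-\gamma}&\ \Longrightarrow\ \widehat K(v)\le(1+\eta)\kappa e^{-\gamma}+\eta\kappa<\kappa.
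\end{align*}
So the plug-in rule is correct.

Theorem~\ref{thm:moment} with $X=\psi(z)$ and $W=\psi(\mathcal V)$ now proves Theorem~\ref{thm:main}(b). It also proves the upper bound of Theorem~\ref{thm:cold}, because $\Psi_p\kappa^{-1}\eta^{-2}\le C(\kappa\eta)^{-2/p}$ for $p<1$. Its explicit form at $p=2$ gives the upper bound of Theorem~\ref{thm:cos}. The upper bound in Theorem~\ref{thm:main}(c) follows from \eqref{eq:finite}.

For Corollary~\ref{cor:en}, take $p=2$, $N=\infty$ and $\kappa=K_0$. Then $|\widehat K/K-1|\le2\eta\le1/2$ everywhere, so $|\log(\widehat K/K)|\le3\eta$.\qed

\section{Proofs of the Lower Bounds}\label{app:lower}
\subsection{A family of hard banks}
Fix integers $s\ge1$ and $B\ge2$. For words $x,y\in[B]^s$, let $\alpha(x,y)$ be the fraction of positions in which they agree. A \emph{code} is a set $\mathcal C\subseteq[B]^s$ of at least two words with $\alpha(x,y)\le1/20$ for all distinct $x,y\in\mathcal C$.

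\begin{lemma}\label{lem:code}
If $B\ge3000$, there is a code with at least $B^{s/40}$ words.
\end{lemma}
\begin{proof}
Let $j=\lfloor s/20\rfloor+1$. The fraction of words that agree with a given word in at least $j$ positions is at most $\binom sjB^{-j}\le(20e/B)^j\le B^{-s/40}$. Greedy selection therefore produces at least $B^{s/40}>1$ words.
\end{proof}

Take distinct atoms $u_0$ and $u_{i,b}$, for $i\in[s]$ and $b\in[B]$, and a pool $\{v_x:x\in\mathcal C\}$. For $\omega,\lambda>0$ with $\omega(B+\lambda)\le1$, define
\[
\nu_x(u_{i,b})=\frac\omega s\big(1+\lambda\mathbf 1\{b=x_i\}\big),\qquad\nu_x(u_0)=1-\omega(B+\lambda).
\]
Write $K_x$ for the support under $\nu_x$. We call the family \emph{separated} if
\begin{equation}\label{eq:sep}
K_x(v_x)>\kappa e^{\gamma}\quad\text{and}\quad\kappa/8<K_x(v_y)<\kappa e^{-\gamma}\qquad\text{for all distinct }x,y\in\mathcal C.
\end{equation}
A separated family satisfies the promise in Theorem~\ref{thm:main}(a).

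\begin{lemma}\label{lem:test}
If a rule is correct with probability at least $1-\delta$ under each member of a separated family, then $n\ge\log(|\mathcal C|/\delta)/(8\omega\lambda^2)$.
\end{lemma}
\begin{proof}
For $x\ne y$ we have $\mathrm{KL}(\nu_x\|\nu_y)\le\omega\lambda\log(1+\lambda)\le\omega\lambda^2$. Let $A_x$ be the event that $v_x$ is the only candidate labelled an inlier. These events are disjoint, and $A_x$ has probability at least $1-\delta\ge3/4$ under $\nu_x$.

Fix $y$. Some $x\ne y$ has $\Pr_{\nu_y}(A_x)\le\delta':=\delta/(|\mathcal C|-1)\le1/4$. By the data processing inequality,
\[
n\omega\lambda^2\ge\tfrac34\log(1/\delta')-\log2\ge\tfrac14\log(1/\delta')\ge\tfrac18\log(|\mathcal C|/\delta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tune}
Suppose that $0\le\beta\le\kappa/20$ and $(B+20)\kappa\le a\le1$. Suppose that the kernel takes the value $a$ on the pairs $(v_x,u_{i,x_i})$, and the value $\beta$ on all other pairs of a candidate and an atom. Then some choice of $\omega,\lambda$ gives a separated family, and on it every rule needs
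\[
n\ge\frac{a\log(|\mathcal C|/\delta)}{3200\,\kappa\gamma^2}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=20\gamma$. Define $M$ by $\beta+M(1+\gamma)=\kappa e^{-1.1\gamma}$, and put $\omega=M/(a-\beta)$. Then $0.14\kappa\le M\le\kappa-\beta$. Hence $\omega\le\kappa/a$ and $\omega(B+\lambda)\le1$. We have
\[
K_x(v_y)=\beta+M\{1+\lambda\alpha(x,y)\}.
\]
For $y\ne x$ this lies in $[0.14\kappa,\kappa e^{-1.1\gamma}]$. For $y=x$ it equals
\[
\kappa e^{-1.1\gamma}+19M\gamma\ge\kappa(e^{-1.1\gamma}+2.66\gamma)>\kappa e^\gamma .
\]
The last step holds because $(e^\gamma-e^{-1.1\gamma})/\gamma=\int_{-1.1}^1e^{\gamma r}dr$ is convex in $\gamma$ and is below $2.4$ at $\gamma=0$ and $\gamma=1$. Now apply Lemma~\ref{lem:test}.
\end{proof}

\subsection{Realizing the family}
\emph{Theorem~\ref{thm:main}(a).} This argument is valid for every $p>0$. Let $s\ge1$ be an integer such that $a:=s^{-p/2}\ge10^4\kappa$, and put $B=\lfloor a/(2\kappa)\rfloor\ge5000$. Take the atoms to be the standard basis of $\R^{sB+1}$, and let
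\[
v_x=s^{-1/2}\sum_{i=1}^su_{i,x_i}.
\]
The kernel $\ip vu^p$ satisfies the hypotheses of Lemma~\ref{lem:tune} with $\beta=0$.

These points lie on the boundary of the positive orthant. However, \eqref{eq:sep} consists of finitely many strict inequalities, and the kernel is continuous. We may therefore move all the points slightly into the open orthant, where $d_p$ is finite. The divergences between the $\nu_x$ do not change.

By Lemma~\ref{lem:code}, we can use a code with $\min\{N,\lceil B^{s/40}\rceil\}$ words. Since $N\ge2$ and $\log B\ge\frac12\log(ea/\kappa)$, we obtain, for an absolute constant $c>0$,
\begin{equation}\label{eq:low}
n^\star\ge\frac{c\,a}{\kappa\gamma^2}\Big[\min\Big\{\ell,\;s\log\frac{ea}\kappa\Big\}+\log\frac1\delta\Big].
\end{equation}
The choice $s=1$ is admissible because $\kappa\le10^{-4}$. It gives $n^\star\ge c\kappa^{-1}\gamma^{-2}\log(1/\delta)$.

Next let $a_*$ attain the supremum in \eqref{eq:Psi}. Put $a'=\max\{a_*,10^4\kappa\}\le1$ and $s=\lfloor(a')^{-2/p}\rfloor$. Then $a\ge a'\ge a_*$ and $s\ge\frac12(10^4a_*)^{-2/p}$. So \eqref{eq:low} gives $n^\star\ge c_p\kappa^{-1}\gamma^{-2}\Psi_p$. The harder of the two pools proves (a).

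\medskip\noindent\emph{Theorem~\ref{thm:main}(c).} Take $B=5000$, and take $s$ so large that there is a code with $N$ words. Let $\mathcal Z$ be the disjoint union of the atoms and the candidates. Define the cost between them so that Lemma~\ref{lem:tune} applies with $a=1$ and $\beta=\kappa/20$. The lemma gives the claim.

\medskip\noindent\emph{Theorem~\ref{thm:cos}.} Take $s=1$ and $B=\min\{N,m-1,\lfloor1/(2\kappa)\rfloor\}\ge2$. The set $\mathcal C=[B]$ is a code. Let the atoms be orthonormal and let $v_b=u_{1,b}$. For the cosine cost, $a=1$ and $\beta=e^{-1/\varepsilon}$. The assumption $\tau\le1-3\varepsilon$ gives $\beta\le\kappa/20$, and $\tau\ge4\varepsilon$ gives $(B+20)\kappa\le1$. So Lemma~\ref{lem:tune} applies. It remains to note that $3B\ge\min\{N,m,1/\kappa\}$ and $\log(B/\delta)\ge\frac12\log(3B/\delta)$.

\medskip\noindent\emph{Theorem~\ref{thm:cold}.} The proof of (a) already gives the term $\kappa^{-1}\gamma^{-2}\log(1/\delta)$. It also gives $c_p\kappa^{-2/p}\gamma^{-2}$, which is enough when $\gamma\ge1/12$.

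Let $\gamma<1/12$. We now put most of the support of each candidate on $u_0$, which carries no information. Take $B=5000$, $\lambda=1$ and $\omega=1/(2(B+1))$, so that $\nu_x(u_0)=1/2$. Put
\[
r=4\kappa\gamma/\omega<0.34,\qquad s=\lfloor r^{-2/p}/2\rfloor\ge1,
\]
and take a code from Lemma~\ref{lem:code}. With the standard basis as atoms, define
\[
v_x=\theta u_0+\Big(\frac{1-\theta^2}s\Big)^{1/2}\sum_{i=1}^su_{i,x_i},\qquad a=\Big(\frac{1-\theta^2}s\Big)^{p/2},\qquad0\le\theta\le(2\kappa)^{1/p}.
\]
We have $r^{-2/p}/4\le s\le r^{-2/p}/2$, $\theta^2\le1/2$ and $p<1$. Hence $r\le a\le2r$, that is,
\[
4\kappa\gamma\le a\omega\le8\kappa\gamma .
\]
Moreover $K_x(v_y)=\frac12\theta^p+a\omega\{1+\alpha(x,y)\}$.

The quantity $\frac12\theta^p+\frac32a\omega$ is continuous in $\theta$. It is at most $12\kappa\gamma<\kappa$ at $\theta=0$, and it exceeds $\kappa$ at $\theta=(2\kappa)^{1/p}$. Choose $\theta$ so that it equals $\kappa$. Then $K_x(v_y)=\kappa+a\omega\{\alpha(x,y)-\frac12\}$, and so
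\[
K_x(v_x)\ge\kappa(1+2\gamma)>\kappa e^\gamma,\qquad\tfrac23\kappa\le K_x(v_y)\le\kappa(1-1.8\gamma)<\kappa e^{-\gamma}\quad(y\ne x).
\]
The family is separated, and it stays so after a small move into the open orthant. Lemma~\ref{lem:test} gives $n^\star\ge s\log B/(320\,\omega)\ge c_p(\kappa\gamma)^{-2/p}$.\qed

\end{document}
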